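\documentclass[10pt]{scrartcl}
\usepackage[a4paper,margin=72pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\setlist{nosep}

\newcommand{\Fd}{F^{\dagger}}
\newcommand{\ER}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Sharp worst-case rates for the greedy reconstruction of imperfectly observed monotone functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract:}
Bonnet, Akian, Savin and Sullivan reconstruct an increasing function from underestimates of adjustable quality, by either bisecting the largest rectangle spanned by the data or re-evaluating the worst data point. They state that the total area of the rectangles at the $p$th bisection is $O(p^{-1/2})$. We show that under their hypotheses it can decay arbitrarily slowly along a subsequence, and we determine the correct worst-case rates. If an evaluation of quality $q$ has error $O(q^{-\beta})$ with $0<\beta\le1$, then the area and the $L^1$ error are $O(p^{-\beta/(2-\beta)})$, and the smallest area at the first $p$ bisections is $O(p^{-1/(2-\beta)})$. For every strictly increasing piecewise $C^1$ ground truth, and every deterministic implementation that raises qualities by bounded factors, some solver attains these orders for infinitely many $p$. In this setting the stated bound holds for all solvers exactly when $\beta\ge2/3$. For solvers that merely converge uniformly, the smallest area is $o(p^{-1/2})$, and no deterministic implementation improves on this.

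\smallskip\noindent\textbf{Keywords:}
adaptive approximation $\bullet$ monotone functions $\bullet$ one-sided errors $\bullet$ greedy bisection $\bullet$ lower bounds

\smallskip\noindent\textbf{2020 Mathematics Subject Classification:}
41A25 $\bullet$ 65D15 $\bullet$ 65Y20
\end{abstract}

\section{Introduction}

This paper is about the speed at which an increasing function $\Fd$ is recovered by greedy bisection when its values can only be computed from below. The standard example comes from optimal uncertainty quantification \citep{Owhadi}, where
\[
\Fd(x)=\sup_{(f,\mu)\in\mathcal A}\mathbb P_{\Xi\sim\mu}[f(\Xi)\le x].
\]
An optimiser that is run with effort, or \emph{quality}, $q$ returns a feasible value $G(x,q)\le\Fd(x)$. For this situation \citet{BASS} proposed an algorithm governed by an exchange rate $\ER>0$. Consecutive data points span rectangles, of total area $A$, and the lowest quality in the data is $q_-$. If $q_-A\ge\ER$, the largest rectangle is bisected. Otherwise the worst point is recomputed. Points that violate monotonicity are then recomputed as well.

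The quantitative result of \citet[Proposition~3.6]{BASS} is that the area $A_p$ at the $p$th bisection is $O(p^{-1/2})$. Since a uniform grid gives $O(1/p)$, one might expect that a more careful proof would double the exponent. However, each re-evaluation changes the rectangles, so the mesh is adapted to data that are later replaced. This has two effects. An error can hide area that reappears much later. It can also create a spurious jump that travels across the domain and attracts nodes wherever it goes.

Our aim is to measure these effects exactly. Let $A_p^*=\min_{k\le p}A_k$, and let $e_p$ be the $L^1$ error of the reconstruction at the $p$th bisection. For the algorithm started from the two endpoints, the worst-case orders are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Solver error & $A_p^*$ & $A_p$ and $e_p$\\ \hline
tends to zero uniformly & $o(p^{-1/2})$, and no better & $o(1)$, and no better\\ \hline
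$O(q^{-\beta})$, $0<\beta<1$ & $p^{-1/(2-\beta)}$ & $p^{-\beta/(2-\beta)}$\\ \hline
$O(q^{-\beta})$, $\beta\ge1$ & $p^{-1}$ & $p^{-1}$\\ \hline
\end{tabular}
\end{center}
The upper bounds hold for every increasing $\Fd$. The lower bounds hold for infinitely many $p$, for every $\ER$ and every strictly increasing piecewise $C^1$ ground truth, including $\Fd(x)=x$. They apply to every deterministic way of choosing qualities and breaking ties, provided in the second row that qualities grow by bounded factors. The solver that attains them is allowed to depend on these choices.

Thus the bound $A_p=O(p^{-1/2})$ is false as stated, and $\beta=2/3$ is the threshold at which it becomes true. At the Monte Carlo exponent $\beta=1/2$ the correct order is $p^{-1/3}$. On the other hand, the exponent $1/2$ is exactly right for $A_p^*$ under the original hypotheses.

With exact evaluations the problem is classical. \citet{Kiefer} showed that the trapezoidal rule is optimal among deterministic methods for integrating monotone functions, and bisection of the largest rectangle goes back in a similar form to \citet{Novak}. The closest later work is that of \citet{GGM}. They prove that with exact evaluations this rule is optimal for each individual function up to logarithmic factors. In particular, the rate $1/p$ for exact data is not new. They discuss the algorithm of \citet{BASS}, but their bounds do not cover revised values. Information of adjustable accuracy is treated in general by \citet{Plaskota}, and for Lipschitz optimisation by \citet{MG}. We know of no earlier lower bound showing a loss of rate from re-evaluation in this algorithm. Two of our tools are standard: counting the dyadic cells that exceed a threshold, as in \citet{BS}, and answering queries adversarially, as in \citet{NY}.

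Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:rates} recalls the algorithm and proves the upper and lower bounds. Section~\ref{sec:tests} exhibits the two effects separately, for explicit solvers and without any violation of monotonicity. Section~\ref{sec:cost} draws consequences for the computational cost, and Section~\ref{sec:conclusion} concludes.

\section{Notation and problem description}\label{sec:setup}

The ground truth is a non-decreasing, non-constant function $\Fd\colon[0,1]\to\mathbb R$.

\begin{Definition}
A \emph{solver} is a function $G\colon[0,1]\times(0,\infty)\to\mathbb R$ such that $G(x,q)\le\Fd(x)$, and $G(x,q)\to\Fd(x)$ uniformly in $x$ as $q\to\infty$. It has \emph{order} $\beta>0$, with constant $D$, if $\Fd(x)-G(x,q)\le Dq^{-\beta}$ for all $x$ and $q$.
\end{Definition}

The first two conditions are those of \citet[Section~3.2]{BASS}. An evaluation of $G$ is a \emph{call}, its result is an \emph{answer}, and $\Fd(x)-G(x,q)$ is its \emph{error}. Our upper bounds also hold path by path for random answers that obey the same error bounds.

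A data set consists of finitely many \emph{nodes} $x$, including $0$ and $1$. Each has a quality $q(x)$ and a value $y(x)=G(x,q(x))$. The data set is \emph{consistent} if $y$ is non-decreasing. A \emph{cell} is a closed interval $J=[u,v]$ between consecutive nodes. Its length is $|J|$, its height is $y(v)-y(u)$, and its area $a(J)$ is the product of the two. We write
\[
A=\sum_J a(J),\qquad a_+=\max_J a(J),\qquad q_-=\min_x q(x).
\]
The \emph{reconstruction} is the step function equal to $y(u)$ on $[u,v)$ for each cell $[u,v]$. It lies below $\Fd$.

All cells will be dyadic intervals $[i2^{-j},(i+1)2^{-j}]$. Two intervals \emph{overlap} if their interiors meet. We often use the fact that overlapping dyadic intervals are nested. Powers of two may have negative exponents.

\section{Convergence rates}\label{sec:rates}

\subsection{Algorithm}

Fix $\ER>0$ and start from consistent data at the nodes $0$ and $1$. One iteration of Algorithm~1 of \citet{BASS} consists of a redo or a split, followed by a repair.
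\begin{itemize}
\item \emph{Redo.} If $q_-A<\ER$, re-evaluate a node of quality $q_-$ at increasing qualities until its value is strictly larger than before.
\item \emph{Split.} If $q_-A\ge\ER$, insert the midpoint of a cell of area $a_+$ and call the solver there.
\item \emph{Repair.} Scan the nodes from left to right. Re-evaluate each node at increasing qualities for as long as its value is below that of its left neighbour.
\end{itemize}
The original description assigns quality zero to an inconsistent node. This has no effect on the choice between redo and split, since the repair comes before the next choice. The qualities of the calls and the treatment of ties are left to the user.

\begin{Definition}
An \emph{implementation} is a deterministic rule that chooses the quality of each call and breaks all ties, using any part of the history. Whatever the answers, the successive qualities at a node must increase strictly, and must tend to infinity if there are infinitely many.

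The implementation is \emph{$K$-moderate}, with $K>1$, if the first call at each midpoint has quality at most $Kq_-$ and each re-evaluation multiplies the quality of the node by at most $K$. It is \emph{progressive} if the first call at each midpoint has quality at least $q_-$.
\end{Definition}

For instance, giving each midpoint the quality $q_-$ and doubling the quality at each re-evaluation is $2$-moderate and progressive.

Just before the $p$th split there are $p$ cells. We denote by $A_p$ the total area, and by $e_p$ the $L^1$ distance between $\Fd$ and the reconstruction, at that moment. Up to a shift of index, $A_p$ is the quantity $\mathrm A^{(\varphi(p))}$ of \citet{BASS}. Put $A_p^*=\min_{k\le p}A_k$.

The loops in a redo or a repair need not terminate, for example if an exact value is redone. Upper bounds refer to those $p$ that are reached. In all our constructions every loop terminates.

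Let $y^{(0)}$ be the initial values, and put
\[
V=\Fd(1)-y^{(0)}(0).
\]
Values never decrease from one iteration to the next. Hence, at the start of every iteration, the sum of the heights, the total area and the error at each node are all at most $V$. Also $\Fd(1)-\Fd(0)\le V$.

\subsection{Upper bounds}

The first result uses only the fact that the answers are underestimates.

\begin{Proposition}\label{prop:basic}
At the start of every iteration $a_+\ge A^2/V$. In particular, a cell that is split at total area $A$ has length at least $A^2/V^2$. In a run with infinitely many iterations, $\liminf A=0$ and $\limsup q_-=\infty$.
\end{Proposition}

\begin{proof}
The lengths sum to $1$ and the heights to at most $V$. By the Cauchy--Schwarz inequality,
\[
A\le\sqrt{a_+}\sum_J\sqrt{a(J)}\le\sqrt{a_+V}.
\]
The bound on the length follows because a height is at most $V$. Consequently, for each $\eps>0$, only finitely many splits take place at total area at least $\eps$.

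Suppose that $A\ge\eps$ from some iteration on, or that $q_-\le Q$ from some iteration on. In the second case all later splits have $A\ge\ER/Q$. In both cases there are finitely many splits, so some node is redone infinitely often. Its quality at the start of these redos is eventually bounded by $\ER/\eps$ or by $Q$. This contradicts the definition of an implementation.
\end{proof}

Define the non-increasing function
\[
\delta(q)=\min\Bigl\{V,\ \sup_{x,\ q'\ge q}\bigl(\Fd(x)-G(x,q')\bigr)\Bigr\}.
\]
It tends to zero as $q\to\infty$. For a solver of order $\beta$ there is a constant $D'$ with $\delta(q)\le D'q^{-\min\{\beta,1\}}$ for all $q>0$. Just before a split we have $q_-\ge\ER/A$, so every node has error at most $\delta(\ER/A)$.

\begin{Proposition}\label{prop:count}
The number $N(\eps)$ of indices $p$ with $A_p\ge\eps$ satisfies
\[
N(\eps)\le\frac{12V}{\eps}+\frac{4V}{\eps^2}\sum_{i=0}^\infty4^{-i}\,\delta\Bigl(\frac{\ER}{2^{i+1}\eps}\Bigr).
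\]
\end{Proposition}

\begin{proof}
Fix $t>0$, and put $d=\delta(\ER/(2t))$ and $\theta=t^2/(2V)$. If $J=[u,v]$ is split when $t\le A<2t$, then Proposition~\ref{prop:basic} gives
\[
2\theta\le a(J)\le|J|\bigl(\Fd(v)-\Fd(u)\bigr)+|J|\,d.
\]
One of the two terms on the right is therefore at least $\theta$.

At most $2d/\theta=4Vd/t^2$ dyadic intervals satisfy $|J|d\ge\theta$. Among those of length $2^{-j}$, at most $\min\{2^j,2^{-j}V/\theta\}$ satisfy $|J|(\Fd(v)-\Fd(u))\ge\theta$. The sum of these minima over $j$ is at most $4\sqrt{V/\theta}<6V/t$. No interval is split twice, so at most $6V/t+4Vd/t^2$ splits have $t\le A<2t$. Summing over $t=2^i\eps$ proves the claim.
\end{proof}

\begin{Theorem}[Upper bounds]\label{thm:upper}
The following hold for every ground truth, exchange rate and implementation.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every solver, $A_p^*=o(p^{-1/2})$, $A_p\to0$ and $e_p\to0$.
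\item For a solver of order $\beta\in(0,1]$,
\[
A_p^*=O\bigl(p^{-1/(2-\beta)}\bigr),\qquad \max\{A_p,e_p\}=O\bigl(p^{-\beta/(2-\beta)}\bigr).
\]
For $\beta>1$ all three quantities are $O(1/p)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
We have $p\le N(A_p^*)$. Since $N(\eps)$ is finite for each $\eps>0$, this forces $A_p^*\to0$. By Proposition~\ref{prop:count} and dominated convergence, $\eps^2N(\eps)\to0$ as $\eps\to0$. Hence $p(A_p^*)^2\to0$. For a solver of order $\beta$ the same proposition gives $N(\eps)=O(\eps^{\min\{\beta,1\}-2})$, and the remaining bounds on $A_p^*$ follow.

Choose $k\le p$ with $A_k=A_p^*$, and consider the data just before the $k$th split. On a cell $[u,v]$ of these data, the function $\Fd$ and the values in all later consistent data sets lie between $y(u)$ and $y(v)+\delta(\ER/A_p^*)$. Summing over the cells gives
\begin{equation}\label{eq:transfer}
\max\{A_p,e_p\}\le A_p^*+\delta(\ER/A_p^*).
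\end{equation}
This proves the other assertions.
\end{proof}

\subsection{Construction of the lower bounds}

From now until the end of Section~\ref{sec:rates} we make the following assumption.

\begin{Assumption}\label{ass:regular}
The function $\Fd$ is strictly increasing on $[0,1]$. There are a dyadic interval $S$, of length $s$, and constants $0<m\le M$ such that
\[
m(v-u)\le\Fd(v)-\Fd(u)\le M(v-u)\qquad\text{for all }u<v\text{ in }S.
\]
\end{Assumption}

Every strictly increasing piecewise $C^1$ function qualifies. Let $S_1$ and $S_2$ be the first and second quarters of $S$, and let $S_3$ be its right half.

We construct a false profile $g\le\Fd$. The solver reports essentially $g(x)$ until that value is found to be inconsistent, and essentially $\Fd(x)$ afterwards. The three parts of $S$ have different roles. In $S_3$, repairs drive a jump from right to left, and the algorithm follows it with very small cells. Meanwhile $S_1$ keeps the total area up, so that the algorithm does not ask for high qualities. Finally, $S_2$ hides area, which is released in a single repair.

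Take powers of two $w$ and $h$ with $4h\le w\le s/4$. Put
\[
d=Mw,\qquad \eta=\frac{mh^2}{2},
\]
and let $r$ be the power of two with $4\eta/d\le r<8\eta/d$. Then $r<4h^2/w\le h$.

A \emph{block} is a dyadic subinterval of $S$ of length $w$. The right half of a block is a \emph{trap} if the block lies in $S_1\cup S_3$, and a \emph{shelf} if it lies in $S_2$. A dyadic subinterval $J$ of a trap is \emph{marked} if $|J|=h$, or if $r\le|J|<h$ and $J$ is the left half of a dyadic interval.

First define an auxiliary function $g_0$, continuous on $S$, as follows.
\begin{itemize}
\item To the left of $S$, and at the endpoints of all blocks, $g_0=\Fd-3d$. Strictly to the right of $S$, $g_0=\Fd$.
\item On each marked interval $[u,v]$ of length $h$, $g_0$ is affine and rises by $\eta(1+v)/h$.
\item On each shelf, $g_0$ is affine and rises by $\eta/w$.
\item On the left half of each block, $g_0$ is affine.
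\end{itemize}
The rise over a trap is at most $\frac{w}{2h}\cdot\frac{2\eta}{h}=mw/2$, and the same bound holds for a shelf. The rise over a block is at least $mw$. Hence $g_0$ is strictly increasing on $[0,1]$, and
\begin{equation}\label{eq:g0}
\Fd(b)-3d\le g_0\le\Fd(b)-2d\qquad\text{on each block }[b,b+w].
\end{equation}

Call a point \emph{exceptional} if it lies in a trap and is not a multiple of $h$. Put $g=g_0$ at all other points. An exceptional point $v$ that is a multiple of $r$ is the right endpoint of exactly one marked interval $[u,v]$. We put
\[
g(v)=g(u)+\frac{\eta(1+v)}{v-u}.
\]
This recursion is well founded because $u$ is a multiple of $2(v-u)$. At the exceptional points that are not multiples of $r$, put $g=\Fd$.

\begin{Proposition}\label{prop:profile}
The function $g$ has the following properties.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item We have $0\le\Fd-g\le4d$. If $x$ lies in a block $[b,b+w]$ and $g(x)<\Fd(x)$, then $g(x)\le\Fd(b)-d$.
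\item If $[u,v]$ is marked, then $(v-u)(g(v)-g(u))=\eta(1+v)\in(\eta,2\eta]$.
\item If $z$ is the midpoint of a marked interval $[u,v]$, then $g(z)>g(v)$.
\item At the endpoints and the midpoint of a dyadic interval $J$ we have $g=g_0$, unless $J$ lies in a trap and $|J|\le h$.
\end{enumerate}
\end{Proposition}

\begin{proof}
The recursion leads from $v$ to a multiple of $h$ in the same trap, through intervals whose lengths are distinct powers of two, all at least $r$. The increments are positive and sum to less than $4\eta/r\le d$. Together with \eqref{eq:g0} and $\Fd(b+w)\le\Fd(b)+d$, this gives (P1). Property (P2) holds by construction.

For (P3), suppose first that $v-u\ge2r$. Then $[u,z]$ is marked, and
\[
g(z)-g(u)=\frac{2\eta(1+z)}{v-u}>\frac{\eta(1+v)}{v-u}=g(v)-g(u).
\]
If $v-u=r$, then $g(z)=\Fd(z)>g(v)$ by (P1).

Finally, an exceptional point is interior to a marked interval of length $h$. A dyadic interval having that point as an endpoint or midpoint is contained in this marked interval. This proves (P4).
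\end{proof}

We now run the algorithm against this profile. Call a run of finitely many iterations \emph{admissible} if all its errors are strictly positive, the successive answers at each node increase strictly, and $y^{(0)}(1)>\Fd(0)$.

\begin{Proposition}[One round]\label{prop:round}
Fix $\ER$, an implementation, and an admissible run whose largest quality is $Q$. There is $w_0>0$ with the following property. For all powers of two with $4h\le w\le w_0$, further answers can be chosen so that the run remains admissible and reaches the moment just before a $p$th split, where:
\begin{enumerate}[label=\textup{(\alph*)}]
\item every new answer has error less than $5Mw$;
\item $p\ge\dfrac{sw}{16h^2}$, \quad $A_p^*\ge\dfrac{msh}{16}$, \quad and \quad $\min\{A_p,e_p\}\ge\dfrac{msw}{16}$;
\item at least $sw/(16h^2)$ nodes have quality at least $\ER/(h\sqrt{2mV})$;
\item if the implementation is $K$-moderate, every new call has quality at most $K^4\max\{Q,16\ER/(msh)\}$.
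\end{enumerate}
\end{Proposition}

\begin{proof}
Let $\rho>0$ be the smallest error in the given run, and put $\gamma=y^{(0)}(1)-\Fd(0)>0$. Let $\lambda$ be the smaller of $\ER^2/(2Q^2V^2)$ and the length of the shortest current cell. Set
\[
w_0=\min\Bigl\{\frac s4,\ \lambda,\ \frac{\rho}{5M},\ \frac{16\lambda\gamma}{ms}\Bigr\},
\qquad \eps=\frac{msh}{16}.
\]
Then $\eps\le\lambda\gamma$. We refer to the continuation as the \emph{round}.

\medskip\noindent\emph{Step 1: the answers.}
A node is \emph{fresh} once it has been called during the round, and \emph{old} until then. A fresh node carries a \emph{nominal value} $Y(x)\in\{g(x),\Fd(x)\}$. It is \emph{high} if $Y(x)=\Fd(x)$, and \emph{low} otherwise. The nominal values are set by the following rules.
\begin{itemize}
\item At the first call at $x$ in the round, put $Y(x)=g(x)$. The only exception is a new midpoint between two high nodes, for which $Y(x)=\Fd(x)$.
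\item If a node that is already fresh is called in a repair, put $Y(x)=\Fd(x)$. If it is called in a redo, leave $Y(x)$ unchanged.
\end{itemize}
The answer to a call of quality $q$ is then
\[
Y(x)-\frac{\sigma}{1+q},
\]
where $\sigma>0$ is small. The last term ensures that a redo succeeds at its first call.

To fix $\sigma$, let $X$ be the finite set of endpoints and midpoints of dyadic intervals of length at least $\min\{\lambda,\eps^2/V^2\}$. There are finitely many data sets with nodes in $X$ and values $Y(x)\in\{g(x),\Fd(x)\}$. Choose $\sigma<\min\{d,\eta\}$ so small that, in each of them, lowering the values by less than $\sigma$ preserves every strict inequality
\begin{itemize}
\item between two values,
\item between the areas of two cells, or
\item between the total area and either of the numbers $\eps$ and $msw/16$.
\end{itemize}
Areas computed from $Y$ are called nominal. We shall see inductively that $A\ge\eps$ at the start of each iteration. By Proposition~\ref{prop:basic}, all nodes then remain in $X$.

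By (P1) every new error is positive and less than $5d\le\rho$. So the new answers at a node exceed the old ones, and they increase strictly from call to call. This proves admissibility and (a).

\medskip\noindent\emph{Step 2: the old nodes disappear.}
As long as an old node exists, $q_-\le Q$. A split then requires $A\ge\ER/Q$, so by Proposition~\ref{prop:basic} all cells keep a length of at least $\lambda$. In particular
\[
A\ge\lambda\bigl(y(1)-y(0)\bigr)\ge\lambda\gamma\ge\eps.
\]
The same bound holds at all iterations before the round.

Since $\lambda\ge w$, all nodes in this stage are multiples of $w$, and $g=g_0$ at them. By induction on the calls, every fresh node has $Y=g_0$ and is never repaired. Indeed, the high nodes are then the fresh nodes to the right of $S$, so the exception in the first rule changes nothing. Moreover, a fresh node has a larger value than its left neighbour, because $g_0$ is strictly increasing and old values lie below $g_0-\sigma$. In particular, the repair of an old node takes one call.

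By Proposition~\ref{prop:basic}, the bound $q_-\le Q$ cannot persist. So after finitely many iterations all nodes are fresh.

\medskip\noindent\emph{Step 3: the invariants.}
Call a cell \emph{low} or \emph{high} if both its endpoints are. We claim that the following hold at the start of each subsequent iteration, up to and including the first one that splits a marked cell in $S_1$.
\begin{enumerate}[label=(I\arabic*)]
\item $Y$ is strictly increasing on the nodes. The low nodes precede the high nodes, and none of them lies to the right of $S$.
\item A low cell of length at most $h$ in a trap is marked. A high cell that overlaps a trap has length less than $r$.
\item No shelf and no marked interval in $S_1$ has been split. All nodes in $[0,\max S_2]$ are low.
\end{enumerate}
They hold at the end of Step~2. By (I1), at most one cell is neither low nor high. We call it the \emph{front}.

Suppose that a cell $[u,v]$ has a low left endpoint and contains $j\ge1$ marked intervals of length $h$. Its endpoints are multiples of $h$, so $Y(u)=g_0(u)$ and $Y(v)\ge g_0(v)$. Its nominal area is therefore at least
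\begin{equation}\label{eq:coarse}
(v-u)\bigl(g_0(v)-g_0(u)\bigr)>jh\cdot\frac{j\eta}{h}=j^2\eta.
\end{equation}
There are $s/(8h)$ marked intervals of length $h$ in $S_1$. By (I3), each lies in a cell with a low left endpoint. Hence some cell has nominal area greater than $\eta$, and the total nominal area exceeds $s\eta/(8h)=\eps$. Thus the invariants imply $A>\eps$.

A redo changes no nominal value, and by (I1) it causes no repair. Consider then the split of a cell $J=[u,v]$ with midpoint $z$. By the choice of $\sigma$, no cell has a larger nominal area than $J$. There are four cases.

\smallskip\noindent\emph{Case 1: $J$ is high.}
Then $z$ is high, no repair occurs, and the invariants persist.

\smallskip\noindent\emph{Case 2: $J$ is the front.}
By (I3), $v>\max S_2$. So $J$ is neither a shelf nor a subinterval of $S_1$, and if it lies in a trap then it lies strictly to the right of $S_2$. We always have $Y(z)\le\Fd(z)<Y(v)$.

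If $J$ lies in a trap and $2r\le|J|\le h$, then $[u,z]$ is marked. Hence $z$ is low and $Y(u)<Y(z)$. If $J$ lies in a trap and $|J|\le r$, then $z$ is high, $Y(u)<Y(z)$, and the new high cell $[z,v]$ has length less than $r$.

Otherwise (P4) gives $Y(u)=g_0(u)<g_0(z)=Y(z)$. Here $z$ is high only if it lies to the right of $S$, and then $[z,v]$ overlaps no trap. Since traps have length at least $2h$, a new cell of length at most $h$ in a trap has length exactly $h$, so it is marked.

In each situation there is no repair and the invariants persist.

\smallskip\noindent\emph{Case 3: $J$ is low and not marked.}
By (I2) and (P4), $Y=g_0$ at $u$, $z$ and $v$. So $z$ is low and no repair occurs. As in Case~2, a new cell of length at most $h$ in a trap has length $h$ and is marked. The cell $J$ is not a shelf, since a low shelf has nominal area $\eta/2$ and some cell has nominal area greater than $\eta$. The invariants persist.

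\smallskip\noindent\emph{Case 4: $J$ is low and marked.}
Now all nominal areas are at most $\eta(1+v)\le2\eta$. We first show that, before the split,
\begin{equation}\label{eq:fine}
\text{every cell to the right of $J$ that overlaps a trap has length less than $r$.}
\end{equation}
For high cells this is (I2). Let $J'$ be such a cell with a low left endpoint. If $|J'|\ge2h$, it contains two marked intervals of length $h$, and \eqref{eq:coarse} gives it a nominal area above $4\eta$. So $|J'|\le h$, and $J'$ lies in the trap. If $J'$ were low, it would be marked by (I2), and its nominal area would exceed $\eta(1+v)$ by (P2). So $J'$ is the front. By (P1) its nominal height is at least $d$, whence $|J'|\le2\eta/d<r$. This proves \eqref{eq:fine}.

Next, every low cell to the right of $J$ lies in a single block. Otherwise it would be a union of blocks, of nominal area at least $mw^2>2\eta$.

By (P3), $Y(z)>Y(v)>Y(u)$. So $v$ is repaired. It becomes high, and consistent, after one call. If the next node is low, it shares a block with $v$, and by (P1) its nominal value is below $\Fd(v)$. It is therefore repaired and becomes high too. The same argument applies to each further low node, and nodes that were already high need no repair. At the end of the iteration all nodes in $[v,1]$ are high.

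If $|J|\ge2r$, then $[u,z]$ is low and marked, and $[z,v]$ is the front. If $|J|=r$, then $[u,z]$ is the front, and $[z,v]$ is high and has length $r/2$. Together with \eqref{eq:fine}, this shows that (I1) and (I2) persist. If $J\subset S_3$, so does (I3). The claim is proved.

\medskip\noindent\emph{Step 4: the end of the round.}
By Proposition~\ref{prop:basic}, the bound $A>\eps$ cannot persist. So a marked cell $J\subset S_1$ is eventually split. Consider the first such split. By (I3), $J$ is low and has length $h$, so Case~4 applies. By \eqref{eq:fine} and (I3), no marked interval of length $h$ in $S_1$ lies to the right of $J$. Hence $J=[\max S_1-h,\max S_1]$.

The traps in $S_3$ have total length $s/4$. By \eqref{eq:fine}, the number of cells before this split is at least
\begin{equation}\label{eq:many}
\frac{s}{4r}>\frac{sd}{32\eta}\ge\frac{sw}{16h^2}.
\end{equation}
At that moment $a_+\le2\eta+\sigma<2mh^2$. So $A\le h\sqrt{2mV}$ by Proposition~\ref{prop:basic}, and $q_-\ge\ER/(h\sqrt{2mV})$. This proves (c).

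After the repair, each of the $s/(4w)$ shelves lies in a high cell, since none has been split. A shelf has length $w/2$, and $\Fd$ rises by at least $mw/2$ over it. The high cells thus have a total nominal area of at least $msw/16$. The other cells have positive nominal area, so $A>msw/16$.

All nodes to the left of $J$ are still low and not exceptional. On $S_1\setminus J$, whose length is at least $s/8$, the reconstruction therefore lies below $g_0$. By \eqref{eq:g0}, $g_0\le\Fd-2d$ there. So the $L^1$ error is at least $ds/4\ge msw/16$.

Further redos change no nominal value and leave these two bounds intact. By Proposition~\ref{prop:basic}, another split becomes due after finitely many of them. We end the round just before that split and let $p$ be its index. Then (b) follows from \eqref{eq:many}, the two bounds just proved, and the fact that $A\ge\eps$ at every iteration so far.

\medskip\noindent\emph{Step 5: the qualities.}
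Let the implementation be $K$-moderate, and put $R=\max\{Q,\ER/\eps\}$. A redo requires $q_-<\ER/\eps$ and takes one call, whose quality is thus at most $KR$. The node $0$ is never repaired, so $q_-\le q(0)\le KR$ throughout. The first call at a midpoint therefore has quality at most $K^2R$. Each node receives at most two repair calls in the round, one while it is old and one while it is low. All qualities are thus at most $K^4R$, which is (d).
\end{proof}

\subsection{Proof of sharpness}

Repeating the round at smaller and smaller scales produces a single solver for which the upper bounds are attained infinitely often.

\begin{Theorem}[Lower bounds]\label{thm:lower}
Let $\Fd$ satisfy Assumption~\ref{ass:regular}. Fix any $\ER>0$ and any implementation.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every positive sequence $\omega_p\to0$ there is a solver such that, for infinitely many $p$,
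\[
A_p^*\ge\frac{\omega_p}{\sqrt p}\qquad\text{and}\qquad\min\{A_p,e_p\}\ge\omega_p.
\]
\item Suppose that the implementation is $K$-moderate. For all $\beta\in(0,1)$ and $D>0$ there are $c>0$ and a solver of order $\beta$ with constant $D$ such that, for infinitely many $p$,
\[
A_p^*\ge c\,p^{-1/(2-\beta)}\qquad\text{and}\qquad\min\{A_p,e_p\}\ge c\,p^{-\beta/(2-\beta)}.
\]
\item For every solver of order $\beta\ge1$ there is $c>0$ such that $\min\{A_p^*,A_p,e_p\}\ge c/p$ for every $p$ that is reached.
\end{enumerate}
In \textup{(i)} and \textup{(ii)}, $G(x,q)$ is non-decreasing in $q$ and every loop terminates. If the implementation is progressive, then also $q_-\to\infty$.
\end{Theorem}

\begin{proof}
For (i) and (ii), answer the two initial calls with $\Fd(x)-\tau$, where $0<\tau<\Fd(1)-\Fd(0)$. In (ii), also require $\tau\le Dq^{-\beta}$ for both initial qualities $q$. This run is admissible. Apply Proposition~\ref{prop:round} repeatedly, with the parameters specified below. Every round contains a split, so the indices $p$ at which the rounds end tend to infinity.

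Define $G(x,q)$ as the answer to the first call at $x$ of quality at least $q$, and as $\Fd(x)$ if there is no such call. Then $G\le\Fd$, and $G$ is non-decreasing in $q$. Since the qualities at a node increase strictly, $G$ agrees with every answer given. As the implementation is deterministic, its run with $G$ is the run we have constructed. For a progressive implementation $q_-$ is non-decreasing, so it tends to infinity by Proposition~\ref{prop:basic}.

(i) In round $k$, first choose $w\le\min\{w_0,1/k\}$. Then choose $h\le w/4$ so small that
\[
\omega_p\le\min\Bigl\{\frac{msw}{16},\ \frac{ms\sqrt{sw}}{64}\Bigr\}\qquad\text{for all }p\ge\frac{sw}{16h^2}.
\]
At the end of the round $h\ge\frac14\sqrt{sw/p}$, so part (b) gives both inequalities. If $q$ exceeds all the qualities used before round $k$, then $\Fd(x)-G(x,q)\le5M/k$ for all $x$, by part (a). Hence $G$ is a solver.

(ii) Given $h$, let $w$ be the largest power of two such that
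\[
5Mw\le D\Bigl(\frac{16K^4\ER}{msh}\Bigr)^{-\beta}.
\]
Then $w/h^\beta$ lies between two positive constants that do not depend on the round. Since $0<\beta<1$, in each round we can choose $h$ so small that $4h\le w\le w_0$ and $16\ER/(msh)\ge Q$. By parts (a) and (d), every call of quality $q$ has error at most $Dq^{-\beta}$. So $G$ has order $\beta$ with constant $D$.

At the end of the round, part (b) gives $p\ge c_1h^{\beta-2}$, that is, $h\ge(c_1/p)^{1/(2-\beta)}$. It also gives $A_p^*\ge c_2h$ and $\min\{A_p,e_p\}\ge c_3h^\beta$. The constants $c_i>0$ do not depend on the round, and the claim follows.

(iii) On each cell $J$ the reconstruction is a constant lying below $\Fd$. Hence
\[
e_p\ge\frac m2\sum_J|J\cap S|^2\ge\frac{ms^2}{2p}.
\]
By \eqref{eq:transfer}, $e_p\le(1+D'/\ER)A_p^*$, and $A_p^*\le A_p$.
\end{proof}

\begin{Corollary}[Threshold]
Let $\Fd$ satisfy Assumption~\ref{ass:regular}, and fix $\ER>0$ and a $K$-moderate implementation. The bound $A_p=O(p^{-1/2})$ holds for every solver of order $\beta$ if and only if $\beta\ge2/3$.
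\end{Corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. For $\beta\le1$, the inequality $\beta/(2-\beta)\ge1/2$ is equivalent to $\beta\ge2/3$.
\end{proof}

\begin{Remark}\label{rem:source}
For a progressive implementation, the runs in Theorem~\ref{thm:lower}(i) and (ii) satisfy Assumptions~3.1--3.3 of \citet{BASS}: the solver converges uniformly, the data are consistent after each iteration, and $q_-\to\infty$. The proof of their Proposition~3.6 treats the total area as constant during redos, and the existing values as fixed during a split. Neither need be true. The conclusions $A_p\to0$ and $e_p\to0$ survive, by Theorem~\ref{thm:upper}(i).

Their Assumption~3.2 is introduced as a consequence of the repair step. It could also be read as requiring that no repair is ever needed. Section~\ref{sec:hidden} shows that the bound $A_p=O(p^{-1/2})$ fails under that reading too.
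\end{Remark}

\section{Test cases}\label{sec:tests}

The solvers above are built by following the run. We now give two solvers in closed form, each of which isolates one of the two effects.

\subsection{A constant bias creates a travelling jump}

Let $0<\beta<1$ and
\[
\Fd(x)=\min\{2x,1\},\qquad G(x,q)=\Fd(x)-q^{-\beta},\qquad\ER=1.
\]
Both initial nodes have quality $q_0$, a power of two with $q_0\ge4$. Midpoints receive the quality $q_-$, a re-evaluation doubles the quality, and a redo selects the rightmost node of lowest quality. Put $t=1/q_0$.

\begin{Proposition}
After $q_0/2+1$ splits the total area is $t-t^2$. From then until the node $1/2$ is due to be redone, no repair occurs and the area stays at least $t-3t^2$. By that time the interval $[1/2,1]$, on which $\Fd$ is constant, contains more than $(1-2^{-\beta})\,q_0^{2-\beta}/6$ cells.
\end{Proposition}

\begin{proof}
While $q_-=q_0$, the algorithm splits exactly when $A\ge t$. Initially all errors are equal, so the heights are exact. The algorithm inserts $1/2$ and then divides $[0,1/2]$ into cells of length $t$, which gives $A=t$. One more split gives $A=t-t^2$. The node $1$ is then redone, and its value rises by $d=(1-2^{-\beta})t^\beta$.

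From now on, the nodes of quality $2q_0$ form a final segment of the nodes. Let $\ell$ be the length of the cell at which the quality changes, and let $L$ be the total area in $[0,1/2]$. Then $A=L+d\ell$. A split concerns either that cell or a cell in $[0,1/2]$, since all others have area zero. A redo moves the change of quality one cell to the left. Both preserve the pattern and the consistency of the data.

A cell in $[0,1/2]$ has area at most $2t^2$, and splitting it lowers $L$ by at most $t^2$. Such a split requires $d\ell\le2t^2$ and $L+d\ell\ge t$, hence $L\ge t-2t^2$. Therefore $L\ge t-3t^2$ throughout, and each further redo requires $d\ell<3t^2$.

By Proposition~\ref{prop:basic}, the node $1/2$ is eventually due to be redone. At that time every cell in $[1/2,1]$ has length less than $3t^2/d$, so there are more than $d/(6t^2)$ of them.
\end{proof}

Thus, as $q_0\to\infty$, the order $\eps^{\beta-2}$ in Proposition~\ref{prop:count} is attained at $\eps=t-3t^2$ by an error that does not depend on $x$.

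\subsection{Isolated errors hide area}\label{sec:hidden}

Let $\Fd(x)=x$. For $k\ge1$ put $J_k=[u_k,v_k]=[2^{-2k-1},2^{-2k}]$, and let
\[
\zeta(q)=\frac1{16}\Bigl(\frac{\ER}{\ER+q}\Bigr)^2.
\]
Given an increasing sequence $T_k\to\infty$ with $\zeta(T_k)\le|J_k|/2$, define
\[
G(x,q)=\begin{cases}u_k+\zeta(T_k)\,q/T_k&\text{if $x=v_k$ and $q<T_k$,}\\ x-\zeta(q)&\text{otherwise.}\end{cases}
\]
This function lies below $\Fd$ and is strictly increasing in $q$. For $q\ge T_k$ its error is at most $\zeta(q)+|J_{k+1}|$, so it is a solver. It models an optimiser that stays near a local optimum at $v_k$ until the effort reaches $T_k$.

\begin{Proposition}
Fix $\ER>0$, a progressive $K$-moderate implementation, and a positive sequence $\omega_p\to0$. If the $T_k$ are large enough, then no repair ever occurs, $q_-\to\infty$, and $A_p\ge\omega_p$ for infinitely many $p$.
\end{Proposition}

\begin{proof}
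Call a node $v_k$ \emph{stuck} while its quality is below $T_k$. We have $V<2$, and $q_-$ is non-decreasing. By Proposition~\ref{prop:basic}, every cell other than $[0,1]$ has length at least $\ER^2/(8q_-^2)$. So every cell has length at least $2\zeta(q_-)$. It follows that a cell whose right endpoint is not stuck has height at least half its length.

While $v_k$ is stuck, $J_k$ is not split. Indeed, its area as a cell would be at most
\[
\zeta(T_k)+\zeta(q_-)\le2\zeta(q_-)<\frac{\ER^2}{Vq_-^2},
\]
whereas at a split $a_+\ge\ER^2/(Vq_-^2)$. So the left neighbour $u$ of a stuck node $v_k$ satisfies $y(u)\le u\le u_k<y(v_k)$. All heights are therefore positive after each redo or split, and no repair occurs.

Each redo takes one call, so $q_-\to\infty$ and $\liminf A=0$ by Proposition~\ref{prop:basic}. Since $y(1)-y(0)\ge15/16$, there are infinitely many splits. As $e_p\to0$, the largest cell length tends to zero, and every $v_k$ becomes a node.

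Consider the first iteration that calls $v_k$ at a quality of at least $T_k$. At its start $q(0)\ge q_-\ge T_k/K$. Take $T_k/K$ larger than the initial qualities. Then the node $0$ was redone earlier, at a time when $q_-\ge T_k/K^2$ and hence $A<K^2\ER/T_k$. Let $n$ be the number of cells at that time. Those overlapping $[1/2,1]$ have no stuck right endpoint, so the Cauchy--Schwarz inequality gives $A\ge1/(8n)$. Thus $n>T_k/(8K^2\ER)$.

After the iteration under consideration, $v_k$ is not stuck and the cell ending at $v_k$ contains $J_k$. At the next split, whose index $p$ is at least $n$, we therefore have $A_p\ge|J_k|^2/2$. It suffices to take $T_k$ so large that $\omega_p\le|J_k|^2/2$ for all $p>T_k/(8K^2\ER)$.
\end{proof}

\section{Application to computational cost}\label{sec:cost}

In uncertainty quantification the quality is typically a number of iterations or samples, and the total effort matters more than the number of nodes. Let $W_p$ be the sum of the qualities of the nodes just before the $p$th split. This is the total effort if each re-evaluation resumes the previous computation, and a lower bound for it otherwise.

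\begin{Proposition}
Under the hypotheses of Theorem~\ref{thm:lower}\textup{(ii)}, the solver constructed there satisfies $e_p\ge c\,W_p^{-\beta/(3-\beta)}$ for some $c>0$ and infinitely many $p$.
\end{Proposition}

\begin{proof}
At the end of each round, Proposition~\ref{prop:round}(c) gives $W_p\ge c_4h^{\beta-3}$, with $c_4>0$ independent of the round. Hence $h\ge(c_4/W_p)^{1/(3-\beta)}$. Now use $e_p\ge c_3h^\beta$.
\end{proof}

For comparison, evaluate a solver of order $\beta$ at the $n$ points $0,1/n,\dots,(n-1)/n$ with quality $n^{1/\beta}$, and take running maxima. The resulting step function has $L^1$ error at most $(\Fd(1)-\Fd(0)+D)/n$, at effort $W=n^{1+1/\beta}$. This non-adaptive method needs to know $\beta$, and its error is $O(W^{-\beta/(1+\beta)})$. For every $\beta<1$ the adaptive algorithm can thus be polynomially less efficient. At $\beta=1/2$ the two orders are $W^{-1/3}$ for the fixed grid and $W^{-1/5}$ for our lower bound.

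\begin{Remark}
The loss in the number of nodes is due to the choice of the largest rectangle. Suppose that every second split bisects a longest cell instead, a device that we take from the GreedyWidthBox variant of \citet{GGM}. If the longest cell has length $\ell$ after $j$ such splits, then $j$ distinct dyadic intervals have length at least $\ell$, so $\ell\le2/j$. Hence $A_p\le V\ell=O(1/p)$ for every solver. Inequality \eqref{eq:transfer} remains valid, and gives $e_p=O(p^{-\beta})$ for a solver of order $\beta\le1$.
\end{Remark}

\section{Concluding remarks}\label{sec:conclusion}

We have determined the worst-case rates of the exchange-rate algorithm in terms of the number of bisections. They come from one balance. At total area $\eps$ the algorithm asks only for qualities of order $1/\eps$, which permit errors of order $\eps^\beta$, and it is willing to split rectangles of area about $\eps^2$. A jump made of these errors is therefore resolved down to length $\eps^{2-\beta}$. Repairs can carry the jump across a fixed fraction of the domain. For a ground truth satisfying Assumption~\ref{ass:regular}, no exchange rate and no moderate deterministic implementation prevents this.

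The lower bounds of Theorem~\ref{thm:lower}(i) and (ii) hold along a subsequence, for a solver adapted to the implementation. It remains open whether a single solver can slow down a randomised implementation to the same extent. It would also be useful to know the rates for independent random errors, such as the log-normal errors in the experiments of \citet{BASS}.

\end{document}
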